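\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\goods}{\mathcal{M}}
\newcommand{\NC}{\textit{NC}}
\newcommand{\RNC}{\textit{RNC}}
\newcommand{\CC}{\textit{CC}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Near-Optimal Subsidies in Parallel\\ for Polynomially Bounded Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents have additive valuations and no good is worth more than a dollar, a subsidy of one dollar per agent suffices for an envy-free allocation, and is sometimes necessary. The known fast parallel algorithm may pay an agent nearly $m$ dollars, where $m$ is the number of goods. We give a deterministic parallel algorithm that pays each agent at most $1+\eps$ dollars. For $n$ agents whose values are polynomially bounded integers before normalization, it runs in time polynomial in $\log(nm)$ and $1/\eps$ on polynomially many processors. For polylogarithmically bounded values, we obtain the exact one-dollar bound in \NC. The main ingredient is a parallel algorithm that allocates all but $n\cdot\poly(\log(nm),1/\eps)$ goods with envy at most $\eps$. For values written in binary, we show that meeting any fixed bound strictly between one and two dollars is \NC-equivalent to the assignment problem with binary-encoded weights, and is therefore \CC-hard.
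\end{abstract}

\section{Introduction}

Many guarantees in fair division are proved by a procedure that hands out goods a few at a time, each decision depending on all earlier ones. Such a proof says little about how quickly the guarantee can be met when many processors are available. Garg and Psomas~\cite{GP} began the study of this question for the allocation of $m$ indivisible goods to $n$ additive agents.

This paper is about envy-freeness with subsidies. Scale the values so that no good is worth more than one dollar to anyone. Brustle et al.~\cite{BDNSV}, proving a conjecture of Halpern and Shah~\cite{HS}, showed that some allocation becomes envy-free once each agent is paid at most one dollar. A single good that everyone values at a dollar shows that this is optimal. Their algorithm computes $\lceil m/n\rceil$ maximum-weight matchings, each on the goods left by the previous ones. Garg and Psomas~\cite{GP} gave an \NC{} algorithm that finds an envy-free allocation with subsidies. It uses the welfare-maximizing allocation, which may give everything to one agent and leave each of the others needing nearly $m$ dollars. We ask whether parallel speed has to be paid for with large subsidies, and show that, for polynomially bounded values, it costs almost nothing.

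\subsection{Our contribution}

Throughout, valuations are additive, and the values of single goods are multiples of $1/V$ in $[0,1]$. We call the values \emph{polynomially bounded} if $V\le (nm)^{O(1)}$. Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that finds a complete, balanced allocation and envy-eliminating subsidies of at most $1+\eps$ dollars per agent. It takes time $\poly(\log(nmV),1/\eps)$ on $\poly(n,m,V,1/\eps)$ processors. For polynomially bounded values and any number of agents, a subsidy of $1+o(1)$ dollars per agent is thus achievable in \NC. The proof has three parts.

In Section~\ref{sec:schedule}, we revisit Round-Robin, which is \CC-hard to simulate~\cite{GP}. We show that its characteristic property, that each agent prefers her good in one round to all goods of later rounds, can be obtained in \NC{} if a small fraction of the goods may be discarded. The key is a potential argument showing that agents who pick their favorite goods cannot run far ahead of a given schedule. It lets us cut a schedule into short blocks and work on all blocks at once.

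Discarded goods must eventually be allocated, so we make several passes, and we cannot afford a dollar for each pass. In Section~\ref{sec:envy}, we therefore reduce the envy created by a pass from one dollar to an arbitrarily small amount. As a result, we can allocate all but $n\cdot\poly(\log(nm),1/\eps)$ goods, without money, so that nobody envies anybody by more than $\eps$ (Theorem~\ref{thm:envy}). This result needs no bound on $V$. In each round we prepare two goods for every agent: one from a nearly envy-free matching, and one from a nearly envy-free lottery. Every agent may take the first kind in the same small number of rounds, and she chooses these rounds in hindsight.

Small envy does not by itself give small subsidies, because subsidies add up along paths in the envy graph. In Section~\ref{sec:subsidy}, we prepare two bundles for every agent and hand out only half of all bundles. This limits the loss to a factor of $O(\log n)$. The few goods that remain at the end are allocated by the algorithm of~\cite{BDNSV}. When $V$ is polylogarithmic, as with ratings on a fixed scale, we recover the full guarantee of~\cite{BDNSV} in \NC: one dollar per agent, EF1, and balance. We do not obtain the exact one-dollar bound in \NC{} for polynomial $V$.

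Finally, in Section~\ref{sec:hard}, we explain the restriction on the values. When $V$ is written in binary, meeting any fixed subsidy bound strictly between one and two dollars is \NC-equivalent to maximum-weight bipartite matching with binary-encoded weights, which is \CC-hard.

\subsection{Related work}

The closest papers are those of Garg and Psomas~\cite{GP} and Brustle et al.~\cite{BDNSV}, discussed above. Gowda et al.~\cite{GHHK} compute EF1 allocations in \NC{} for any constant number of agents, and in randomized depth $\tilde O(m/n)$ in general by computing one matching per round. They also trade depth for fairness by splitting the goods into piles that are allocated independently. The same splitting can be applied to~\cite{BDNSV}. It costs one dollar per pile, so with polylogarithmic depth the resulting bound is only a polylogarithmic factor below $m/n$. Parallel algorithms that compute subsidies for a \emph{given} allocation appear in~\cite{GP,GG}; our difficulty lies in choosing the allocation. To our knowledge, no \NC{} or \RNC{} algorithm was known to guarantee even $m^{o(1)}$ dollars per agent for polynomially bounded additive valuations.

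In the sequential setting, Lu et al.~\cite{LMS} extend the one-dollar bound to mixtures of goods and chores, and Dupr\'e la Tour and Suzuki~\cite{DS} bound subsidies for non-additive valuations. Leaving a few goods unallocated is a familiar way to strengthen fairness. For example, Chaudhury et al.~\cite{CKMS} obtain envy-freeness up to any good while leaving fewer than $n$ goods. That notion still permits envy as large as the value of a good, whereas we need it to be a small fraction of a dollar.

We borrow several techniques. Deleting over-demanded goods until an envy-free matching exists is the idea behind the house allocation algorithm of Gan et al.~\cite{GSV}; we apply it to many value thresholds at once. Our lottery is a discretized unit of time of the probabilistic serial rule~\cite{BM}, which Aziz et al.~\cite{AFSV} also apply round by round. We derandomize it with pessimistic estimators~\cite{Rag}. The doubling argument in Lemma~\ref{lem:two} resembles the standard proof that expansion gives short augmenting paths~\cite{Mot}. Our algorithms are deterministic thanks to the \NC{} algorithm for bipartite matching of Chatterjee et al.~\cite{CGGRT}. Using~\cite{MVV} in its place gives \RNC{} algorithms.

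\section{Preliminaries}

There is a set $[n]=\{1,\dots,n\}$ of agents and a set $\goods$ of $m\ge 1$ goods. Agent $i$ has a value $v_i(g)\in\{0,1/V,\dots,1\}$ for good $g$, and $v_i(Y)=\sum_{g\in Y}v_i(g)$ for a bundle $Y$. We write $N$ for the length of the input in bits, and set
\[
\ell=\lceil\log_2(4nm)\rceil .
\]
Breaking ties by index gives each agent a strict order $\succ_i$ on the goods that is consistent with $v_i$. The words \emph{prefers} and \emph{rank} refer to this order, with rank $1$ for the favorite good.

A \emph{partial allocation} $X=(X_1,\dots,X_n)$ is a tuple of disjoint bundles. It is an \emph{allocation} if the bundles cover $\goods$, and it is \emph{balanced} if their sizes differ by at most one. The \emph{envy} of $i$ for $j$ is $v_i(X_j)-v_i(X_i)$. The \emph{envy graph} is the complete directed graph on the agents with these weights. We call $X$ \emph{EF1} if any positive envy of $i$ for $j$ can be eliminated by deleting one good from $X_j$.

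\paragraph{Fair division with subsidies.}
A vector $q\in\mathbb{R}^n_{\ge0}$ is \emph{envy-eliminating} for $X$ if $v_i(X_i)+q_i\ge v_i(X_j)+q_j$ for all $i,j$. We call $X$ \emph{envy-freeable} if it has such a vector, and \emph{$b$-envy-freeable} if it has one in $[0,b]^n$. Suppose $X$ is $b$-envy-freeable, $X'$ is $b'$-envy-freeable, and they use disjoint sets of goods. Adding the inequalities shows that $(X_i\cup X'_i)_{i}$ is $(b+b')$-envy-freeable. We use three known results.

\begin{fact}[\cite{HS}]\label{fact:hs}
$X$ is envy-freeable if and only if no reassignment of its bundles increases $\sum_i v_i(X_i)$. In that case there is a coordinatewise least envy-eliminating vector. It pays agent $i$ the maximum weight of a simple, possibly empty, path that starts at $i$ in the envy graph.
\end{fact}

The least vector has a zero coordinate. It can be computed in \NC{} by all-pairs shortest paths~\cite{GP}, so our task is only to find the allocation.

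\begin{fact}[{\cite[Theorem 1.3]{BDNSV}}]\label{fact:dollar}
Repeatedly give each agent one of the remaining goods according to a maximum-weight matching, adding worthless dummy goods for the last round if needed. After $\lceil m/n\rceil$ rounds, the allocation is $1$-envy-freeable, EF1, and balanced.
\end{fact}

\begin{fact}[Linear programming duality; see \cite{SS}]\label{fact:prices}
Given at least $n$ objects, let $\mu$ assign distinct objects to the $n$ agents so as to maximize $\sum_i v_i(\mu(i))$. There are prices $\pi(o)\ge0$, equal to zero on unassigned objects, such that $\mu(i)$ maximizes $v_i(o)-\pi(o)$ for every $i$.
\end{fact}

\paragraph{Parallel computation.}
We work on a CREW PRAM. A problem is in \NC{} if it can be solved deterministically in time $\log^{O(1)}N$ on $N^{O(1)}$ processors, and \RNC{} is the randomized analog. The class \CC{} consists of the problems that reduce in logarithmic space to evaluating a comparator circuit~\cite{MS}. Hardness for \CC{} is regarded as evidence against membership in \NC.

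\subsection{Parallel primitives}

\textbf{Matching.} A maximum-weight perfect matching in a bipartite graph with polynomially bounded integer weights can be found in \NC~\cite[Theorem 1.1]{CGGRT}. By adding dummy vertices and edges, the same holds for a maximum-cardinality matching, and for a lightest or heaviest matching among those that cover one side. By padding, weights up to $W$ on $k$ vertices take time $\poly(\log(kW))$ on $\poly(k,W)$ processors.

\textbf{Edge coloring.} The edges of a bipartite multigraph of maximum degree $h$ can be partitioned into $h$ matchings in \NC~\cite{LPV}.

\textbf{Other operations.} Sorting, reachability, shortest paths, and sums, products and comparisons of rational numbers are in \NC; see~\cite{KR}.

We measure time in \emph{stages}. A stage consists of polynomially many simultaneous calls to these primitives.

\section{Round-Robin schedules that discard few goods}\label{sec:schedule}

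In this section, we arrange most of the goods into rounds that behave like those of Round-Robin. Only the orders $\succ_i$ are used.

\begin{definition}
A \emph{$K$-schedule of length $T$} is a family of disjoint sets $A_i^t$ of $K$ goods each, for $i\in[n]$ and $t\in[T]$, such that agent $i$ prefers every good of $A_i^t$ to every good of $A_j^{t'}$, for all $j$ and all $t'>t$. A good $g\in A_i^t$ has \emph{time} $\tau(g)=t$.
\end{definition}

\begin{theorem}\label{thm:schedule}
For every $\eta\in(0,1)$, a $1$-schedule that omits at most $\max\{\eta m,n-1\}$ goods can be computed in $O(\ell^4/\eta^3)$ stages. All matching weights are ranks.
\end{theorem}

A \emph{$K$-round} on a set of at least $nK$ goods gives $K$ goods to every agent, so that she prefers each of her goods to every good that is left. One matching computes a $K$-round: make $K$ copies of each agent, and match all copies to goods so as to minimize the sum of ranks. Successive $K$-rounds form a $K$-schedule.

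Algorithm~\ref{alg:schedule} starts with $K$ so large that few rounds are needed, and then repeatedly halves $K$. To halve $K$, it cuts the schedule into \emph{blocks} of consecutive times and treats each block separately. A block is itself a schedule, and we number its times from $1$. The danger is that, within a block, others take the goods that agent $i$ likes, so that she must take goods she likes less than those of the next block. We show that stopping slightly before the end of each block prevents this.

\begin{algorithm}[ht]
\caption{Parallel Construction of a $1$-Schedule}\label{alg:schedule}
\begin{algorithmic}[1]
\Require Orders $\succ_1,\dots,\succ_n$ and $\eta\in(0,1)$
\Ensure A $1$-schedule
\State $h\gets\lceil 3\ell/\eta\rceil$,\quad $L\gets 3h^2\ell$,\quad $S\gets 2L(1-2/h)$
\State $K\gets$ the largest power of two with $nKhL\le m$, or $1$ if $m<nhL$
\State Form a schedule by running $\lfloor m/(nK)\rfloor$ successive $K$-rounds on $\goods$
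\While{$K>1$}
  \State $K\gets K/2$
  \State Cut the schedule into blocks of length $L$, dropping an incomplete last block
  \ForAll{blocks in parallel}
    \State Run $S$ successive $K$-rounds on the goods of the block, and discard the rest
  \EndFor
  \State Concatenate these rounds in the order of the blocks
\EndWhile
\State \textbf{return} the schedule
\end{algorithmic}
\end{algorithm}

The next lemma says that if agents pick at $\kappa$ times the rate of a schedule, then after $S$ steps \emph{no} agent has advanced much beyond time $\kappa S$. It allows a bounded number of extra picks, which we need in Section~\ref{sec:envy}.

\begin{lemma}\label{lem:pace}
Let $R_0$ be the set of goods of a $K$-schedule, and let $R_0\supseteq R_1\supseteq\dots\supseteq R_S$. Suppose that, for every $s$, each good of $R_{s-1}\setminus R_s$ is charged to an agent who prefers it to every good of $R_s$. Suppose also that each charge is labeled regular or extra, and that every agent receives at most $\kappa K$ regular charges for each $s$ and at most $BK$ extra charges in total. Then, for every $\theta\in(0,1/2]$ and $g\in R_0\setminus R_S$,
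\[
\tau(g)\le \frac{\kappa S}{1-\theta}+\frac{2(B+\kappa+1)\ln(4n)}{\theta}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\theta/(B+\kappa+1)$ and $\rho=1+\lambda$. Define
\[
\Phi_s=\frac{nK\rho}{\lambda}+\sum_{g\in R_0\setminus R_s}\rho^{\tau(g)},
\]
and define $\Psi_s$ in the same way, summing only over goods with a regular charge. Let $a_i^s$ be the largest time of a good charged to $i$ in the first $s$ steps, or $1$ if there is none.

If $t<a_i^s$, then agent $i$ prefers every good of $A_i^t$ to a good that has been charged to her. Hence $A_i^t$ is disjoint from $R_s$. The sets $A_i^t$ are also disjoint from one another, so
\begin{equation}\label{eq:phi}
\Phi_s\ \ge\ \frac{nK\rho}{\lambda}+K\sum_i\sum_{t=1}^{a_i^s-1}\rho^t\ =\ \frac K\lambda\sum_i\rho^{a_i^s}.
\end{equation}
Every good charged to $i$ by step $s$ contributes at most $\rho^{a_i^s}$. So~\eqref{eq:phi} gives
\[
\Phi_s-\Psi_s\le B\lambda\Phi_s
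\qquad\text{and}\qquad
\Psi_s-\Psi_{s-1}\le\kappa\lambda\Phi_s .
\]
The first inequality says that $\Phi_s\le\Psi_s/(1-B\lambda)$. Substituting this in the second yields
\[
\Psi_s\le\Psi_{s-1}\Big(1+\frac{\kappa\lambda}{1-(B+\kappa)\lambda}\Big).
\]
We have $\Psi_0=nK\rho/\lambda$ and $\rho/(1-B\lambda)\le4$. Using~\eqref{eq:phi} once more, every $g\in R_0\setminus R_S$ satisfies
\[
\rho^{\tau(g)}\le\frac\lambda K\Phi_S\le 4n\exp\Big(\frac{\kappa\lambda S}{1-(B+\kappa)\lambda}\Big).
\]
Take logarithms, and use $\ln\rho\ge\lambda(1-\lambda)\ge\lambda/2$ and $(1-\lambda)(1-(B+\kappa)\lambda)\ge1-\theta$.
\end{proof}

\begin{lemma}\label{lem:halve}
An iteration of the while loop of Algorithm~\ref{alg:schedule} turns a $2K$-schedule of length $T\ge hL$ into a $K$-schedule of length at least $2T(1-3/h)\ge T$.
\end{lemma}

\begin{proof}
Note that $h\ge6$ and that $S$ is an integer. A block has $2nKL$ goods, which is enough for $S$ rounds. Apply Lemma~\ref{lem:pace} to the block, which is a $2K$-schedule, charging each good to the agent who receives it. With $\kappa=1/2$, $B=0$ and $\theta=1/h$, every good that is picked has time at most
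\[
\frac{(1-2\theta)L}{1-\theta}+3h\ln(4n)<(1-\theta)L+3h\ell=L .
\]
So the goods that the block lists for agent $i$ at its last time are never picked. She prefers all her picks to these goods, and she prefers these goods to all goods of later blocks. The concatenation is therefore a $K$-schedule. Its length is $\lfloor T/L\rfloor S\ge2(T-L)(1-2/h)\ge2T(1-3/h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
If $m<nhL$, the algorithm runs fewer than $hL$ rounds and omits fewer than $n$ goods. Otherwise, the first schedule has length in $[hL,2hL)$ and omits fewer than $nK\le m/h$ goods. There are at most $\ell-1$ iterations. By Lemma~\ref{lem:halve}, the length stays at least $hL$, and each iteration discards at most a $3/h$ fraction of the scheduled goods. At most $3\ell m/h\le\eta m$ goods are omitted in total. The number of stages is $O(hL+\ell L)=O(\ell^4/\eta^3)$.
\end{proof}

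\section{Vanishing envy with few unallocated goods}\label{sec:envy}

In this section, we show that almost all goods can be allocated with envy far below the value of one good.

\begin{theorem}\label{thm:envy}
For additive agents with values in $[0,1]$ and every $\eps\in(0,1)$, there is a partial allocation with bundles of equal size in which every envy is at most $\eps$ and only $O(n\eps^{-3}\log^5(2nm/\eps))$ goods are unallocated. For arbitrary $V$, it can be computed deterministically in time $\poly(\log N,1/\eps)$ on $\poly(N,1/\eps)$ processors.
\end{theorem}

The factor $n$ is unavoidable: if all values are $1$ and $m\equiv-1\pmod n$, then $n-1$ goods must be left. We first treat one block of a $1$-schedule and then combine the blocks. For an integer $h\ge2$, the parameters from now on are
\begin{equation}\label{eq:params}
\Lambda=\lceil\log_2(4n^2h)\rceil,\qquad P=h^2\Lambda,\qquad D=hP,\qquad S=4(D+4)\Lambda,\qquad L=7S .
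\end{equation}

\subsection{Allocating one block}

Fix a $1$-schedule of length $L$ with set of goods $R_0$. Let $z_i$ be the good of agent $i$ at time $L$, and define her \emph{width} as $w_i=\max_{g\in R_0}v_i(g)-v_i(z_i)$. We will give every agent $S$ goods so that the envy of agent $i$ is at most $7w_i/h$. Rescale her values to $[0,1]$ by setting
\[
f_i(g)=\max\{0,\,v_i(g)-v_i(z_i)\}/w_i,
\]
with $f_i=0$ if $w_i=0$, and extend $f_i$ additively to bundles. For $k=0,\dots,D-1$, let
\[
U_{i,k}=\{g\in R_0: v_i(g)\ge v_i(z_i)+kw_i/D\}.
\]

Algorithm~\ref{alg:block} has $S$ phases, and each phase prepares two goods for every agent. The \emph{priority goods} form a matching that is envy-free up to $1/D$. We cannot use them in every phase, since $S>D$ and the errors may add up. The \emph{lottery goods} are almost envy-free in expectation. They do not suffice either, since a single unlucky draw may cost an agent her whole width. We therefore let each agent replace her $P$ worst draws by priority goods. Her remaining losses are then small enough to be concentrated. She may lose by the replacements of another agent, but that agent has the same budget $P$, and she has spent her own where it helps her most.

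\begin{algorithm}[ht]
\caption{Allocation of One Block}\label{alg:block}
\begin{algorithmic}[1]
\Require A $1$-schedule of length $L$ with set of goods $R_0$
\Ensure Disjoint bundles $Y_1,\dots,Y_n$ of $S$ goods each
\State $R\gets R_0$
\For{$s=1,\dots,S$}
  \State Remove over-demanded goods from $R$ \Comment{Step 1}
  \State Choose priority goods $p_1^s,\dots,p_n^s$ and remove them from $R$ \Comment{Step 2}
  \State Construct $h$ lottery matchings and remove their goods from $R$ \Comment{Step 3}
\EndFor
\State For each $s$, select a lottery matching $(y_1^s,\dots,y_n^s)$ by Lemma~\ref{lem:select}
\ForAll{$i\in[n]$ in parallel}
  \State $I_i\gets$ a set of $P$ phases with the largest values of $f_i(p_i^s)-f_i(y_i^s)$
  \State $Y_i\gets\{p_i^s:s\in I_i\}\cup\{y_i^s:s\notin I_i\}$
\EndFor
\State \textbf{return} $Y_1,\dots,Y_n$
\end{algorithmic}
\end{algorithm}

We now specify the three steps of phase $s$. Call a pair $(i,k)$ \emph{live} if $U_{i,k}\cap R\ne\emptyset$.

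\paragraph{Step 1: over-demanded goods.}
Join each live pair $(i,k)$ to the goods in $U_{i,k}\cap R$, and compute a maximum matching. Let $J$ consist of the unmatched live pairs and all pairs reachable from them by alternating paths. Remove the neighborhood $\Gamma(J)$ from $R$. Since there is no augmenting path, every good of $\Gamma(J)$ is matched to a pair in $J$. Every live pair outside $J$ is therefore matched to a good outside $\Gamma(J)$. So the pairs that are still live can be matched to distinct remaining goods of their sets.

\paragraph{Step 2: priority goods.}
Let $k_i$ be the largest $k$ for which $(i,k)$ is live. By Step 1, we can choose distinct goods $p_i^s\in U_{i,k_i}\cap R$. Choose them with minimum sum of ranks, and remove them from $R$. The maximality of $k_i$ gives
\begin{equation}\label{eq:priority}
f_i(p_j^s)\le f_i(p_i^s)+1/D\qquad\text{for all } i,j.
\end{equation}
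Moreover, agent $i$ prefers $p_i^s$ to every remaining good. Indeed, a better good would also lie in $U_{i,k_i}$, and using it would lower the sum of ranks.

\paragraph{Step 3: lottery goods.}
Make $h$ copies of each good in $R$, and extend each $\succ_i$ to the copies by breaking ties arbitrarily. Run $h$ successive $1$-rounds on the copies. Let $x_i^{s,r}$ be the good of which agent $i$ receives a copy in round $r$. In the multigraph with edges $(i,x_i^{s,r})$, agents have degree $h$ and goods have degree at most $h$. Partition its edges into $h$ matchings, each of which then covers all agents. These are the \emph{lottery matchings}. Remove all goods $x_i^{s,r}$ from $R$. No copy of a remaining good was taken, so agent $i$ prefers each $x_i^{s,r}$ to every remaining good.

\medskip

Steps 2 and 3 can be carried out as long as $z_1,\dots,z_n\in R$, since then every pair $(i,0)$ is live and $|R|\ge n$. The next lemma shows that this always holds.

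\begin{lemma}\label{lem:survive}
None of the goods $z_1,\dots,z_n$ is ever removed from $R$.
\end{lemma}

\begin{proof}
Suppose otherwise, and stop the algorithm just after the first step that removes one of them. We apply Lemma~\ref{lem:pace} with $K=1$, where $R_s$ is the set left by phase $s$; the last phase may be incomplete.

A good removed in Step 1 is matched to some $(i,k)\in J$, and we make it an extra charge to $i$. All of $U_{i,k}$ is gone after this step, so $i$ prefers the good to every remaining good. The pair $(i,k)$ is never live again, so each agent receives at most $D$ extra charges.

All other charges are regular. The good $p_i^s$ is charged to $i$. A good whose $h$ copies are all taken in Step 3 appears in every lottery matching, and we charge it to its partner in the first one. Any other good removed in Step 3 has a copy left, and we charge it to some agent who took a copy. That good must be her favorite among the goods with a copy left, so she is charged for at most one such good. Thus each agent receives at most three regular charges per phase. As noted above, she prefers these goods to all remaining goods.

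With $\kappa=3$, $B=D$ and $\theta=1/2$, Lemma~\ref{lem:pace} bounds the time of every removed good by $6S+4(D+4)\ln(4n)<7S=L$. Each $z_i$ has time $L$, a contradiction.
\end{proof}

For a good $g$ removed in Step 3 of phase $s$, define the \emph{loss} $d_i^s(g)=f_i(p_i^s)-f_i(g)$. It is nonnegative by Step 2. Let $\delta_i^s=f_i(p_i^s)-f_i(p_i^{s+1})$ for $s<S$, and let $\delta_i^S=f_i(p_i^S)$. Agent $i$ prefers her own lottery goods to her next priority good, so
\begin{equation}\label{eq:telescope}
d_i^s(x_i^{s,r})\le\delta_i^s\quad\text{for all } s,r,
\qquad\text{and}\qquad
\sum_{s=1}^S\delta_i^s\le1 .
\end{equation}
Let $C=\{1/D,2/D,\dots,h/D\}$; its largest element is $1/P$. Given one lottery matching $(y_1^s,\dots,y_n^s)$ from each phase, define the truncated total losses
\[
Z_{ijc}=\sum_{s=1}^S\min\{d_i^s(y_j^s),c\}\qquad(i,j\in[n],\ c\in C).
\]

\begin{lemma}\label{lem:select}
In $O(S)$ stages, we can select one lottery matching from each phase so that $Z_{iic}\le Z_{ijc}+5/h$ for all $i,j\in[n]$ and $c\in C$.
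\end{lemma}

\begin{proof}
Write $\theta=1/h$ and $\xi^s_{ijc}=\min\{d_i^s(y_j^s),c\}$. Let $e^s_{ijc}$ be the average of $\xi^s_{ijc}$ over the $h$ lottery matchings of phase $s$, so that
\[
e^s_{ijc}=\frac1h\sum_{r=1}^h\min\{d_i^s(x_j^{s,r}),c\},
\]
and let $E_{ijc}=\sum_s e^s_{ijc}$. For $r<h$, agent $i$ values $x_i^{s,r}$ at least as much as $x_j^{s,r+1}$. Bounding her loss for $r=h$ by~\eqref{eq:telescope} gives $e^s_{iic}\le e^s_{ijc}+\theta\delta_i^s$. Hence, using~\eqref{eq:telescope} again,
\begin{equation}\label{eq:means}
E_{iic}\le E_{ijc}+\theta,\qquad E_{iic}\le1,\qquad Z_{iic}\le1 .
\end{equation}

Let $\sigma_{ij}=1$ if $i=j$, and $\sigma_{ij}=-1$ otherwise. We select the matchings one phase at a time, each time minimizing
\[
F_t=\sum_{i,j,c}\ \prod_{s=1}^t\frac{1+\sigma_{ij}\theta\,\xi^s_{ijc}/c}{1+\sigma_{ij}\theta\,e^s_{ijc}/c}.
\]
Every factor is positive and has average $1$ over the $h$ options of its phase. So $F_S\le F_0=n^2h$, and the natural logarithm of each product in $F_S$ is at most $\Lambda$. Note that $c\Lambda/\theta\le h\Lambda/P=\theta$.

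For $0\le x\le\theta$ we have $(1-\theta)x\le\ln(1+x)\le x$. The product for $(i,i,c)$ therefore gives $(1-\theta)Z_{iic}\le E_{iic}+c\Lambda/\theta$. By~\eqref{eq:means},
\[
Z_{iic}\le E_{iic}+2\theta .
\]
For $0\le x\le\theta$ we also have $-x/(1-\theta)\le\ln(1-x)\le-x$. For $j\ne i$, the product for $(i,j,c)$ therefore gives $Z_{ijc}/(1-\theta)\ge E_{ijc}-c\Lambda/\theta$. By~\eqref{eq:means},
\[
Z_{ijc}\ge(1-\theta)(E_{iic}-2\theta)\ge E_{iic}-3\theta .
\]
The two bounds prove the inequality. Each selection compares $h$ rational numbers of $\poly(N,h)$ bits and takes $O(1)$ stages.
\end{proof}

\begin{lemma}\label{lem:block}
Algorithm~\ref{alg:block} takes $O(hS)$ stages and returns disjoint bundles of size $S$ with $v_i(Y_j)-v_i(Y_i)\le7w_i/h$ for all $i,j$.
\end{lemma}

\begin{proof}
Each phase takes $O(h)$ stages, and the goods $p_i^s$ and $y_i^s$ are all distinct. Fix $i\neq j$, and let $u=\sum_s f_i(p_i^s)$.

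Let $c^*$ be the $P$-th largest of the losses $d_i^s(y_i^s)$. These losses sum to at most $1$, so $c^*\le1/P$. Choose $c\in C$ with $c^*\le c\le c^*+1/D$. The losses in $I_i$ are at least $c^*$ and the others are at most $c^*$, so
\[
u-f_i(Y_i)=\sum_{s\notin I_i}d_i^s(y_i^s)=\sum_{s=1}^S\min\{d_i^s(y_i^s),c^*\}-Pc^*\le Z_{iic}-Pc+\frac PD .
\]
For the bundle of agent $j$, we use~\eqref{eq:priority} in the $P$ phases of $I_j$. These phases contribute at most $Pc$ to $Z_{ijc}$, so
\[
u-f_i(Y_j)\ge\sum_{s\notin I_j}d_i^s(y_j^s)-\frac PD\ge Z_{ijc}-Pc-\frac PD .
\]
When we subtract, the terms $Pc$ cancel. Since $P/D=1/h$, Lemma~\ref{lem:select} gives $f_i(Y_j)-f_i(Y_i)\le7/h$.

Finally, $v_i(g)\le v_i(z_i)+w_if_i(g)$ for every $g\in R_0$. Equality holds for $g\in Y_i$: by Lemma~\ref{lem:survive} the good $z_i$ always remains, so agent $i$ prefers each of her goods to it. As $|Y_i|=|Y_j|$, we conclude that $v_i(Y_j)-v_i(Y_i)\le w_i\,(f_i(Y_j)-f_i(Y_i))\le7w_i/h$.
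\end{proof}

\subsection{Combining the blocks}

The bound of Lemma~\ref{lem:block} is proportional to the width, and an agent's widths in different blocks sum to at most one. The total envy therefore does not depend on the number of blocks.

\begin{lemma}\label{lem:pass}
Let $h\ge2$, let $L$ and $S$ be as in~\eqref{eq:params}, and suppose that $m\ge2nL$. In $O(\ell^4+hS)$ stages, we can compute a partial allocation with bundles of equal size that contains at least $m/28$ goods and in which every envy is at most $7/h$. All matching weights are polynomial in $n$, $m$ and $h$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:schedule} with $\eta=1/2$ gives a $1$-schedule of length $T\ge m/(2n)\ge L$. Cut it into $\lfloor T/L\rfloor\ge T/(2L)$ blocks of length $L$. Run Algorithm~\ref{alg:block} on all blocks in parallel, and give each agent the union of her bundles. This allocates at least $nST/(2L)=nT/14\ge m/28$ goods.

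Agent $i$ prefers her last good in a block to all goods of later blocks. Her widths are thus the lengths of subintervals of $[0,1]$ with disjoint interiors. Summing Lemma~\ref{lem:block} over the blocks bounds her envy by $7/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envy}]
Let $h=\lceil196\ell/\eps\rceil$, and apply Lemma~\ref{lem:pass} to the unallocated goods as long as there are at least $2nL$ of them. There are at most $1+28\ln m\le28\ell$ passes, so the total envy is at most $28\ell\cdot7/h\le\eps$. Fewer than $2nL=O(nh^3\Lambda^2)$ goods remain, and $\Lambda=O(\log(2nm/\eps))$. The values enter only through arithmetic and comparisons, which gives the bounds on time and processors.
\end{proof}

\section{Envy-freeness with $1+\eps$ dollars per agent}\label{sec:subsidy}

In this section, we prove our main result.

\begin{theorem}\label{thm:main}
Let there be $n$ additive agents and $m$ goods with values in $\{0,1/V,\dots,1\}$, and let $\eps\in(0,1)$. Algorithm~\ref{alg:main} deterministically computes a complete, balanced allocation and envy-eliminating subsidies of at most $1+\eps$ per agent and at most $(1+\eps)(n-1)$ in total. It runs in time $\poly(\log(nmV),1/\eps)$ on $\poly(n,m,V,1/\eps)$ processors. In particular, it is an \NC{} algorithm when the values are polynomially bounded and $1/\eps$ is polylogarithmic.
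\end{theorem}

A partial allocation with envy at most $\delta$ need not be envy-freeable. Even when it is, a path in its envy graph may have weight $(n-1)\delta$, and we cannot make $\delta$ as small as $1/n$ in polylogarithmic time by the method of Section~\ref{sec:envy}. Spare bundles solve both problems.

\begin{lemma}\label{lem:two}
Let $\delta>0$, and let $Y_{i,1},Y_{i,2}$, for $i\in[n]$, be $2n$ disjoint bundles such that $v_i(Y_{i,a})\ge v_i(Y_{j,a'})-\delta$ for all $i,j,a,a'$. Assign $n$ of these bundles to the agents, one each, so as to maximize the total value. The resulting partial allocation is $\delta(\lfloor\log_2n\rfloor+1)$-envy-freeable.
\end{lemma}

\begin{proof}
Let $\mu$ be the assignment, and let $\pi$ be prices on the bundles as in Fact~\ref{fact:prices}. Let $n_r$ be the number of bundles of price greater than $r\delta$. All of these bundles are assigned, so $n_0\le n$.

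Suppose $\pi(\mu(i))>r\delta$ for some $r\ge1$. For $a=1,2$, the optimality of $\mu(i)$ at these prices gives
\[
\pi(Y_{i,a})\ge\pi(\mu(i))+v_i(Y_{i,a})-v_i(\mu(i))>(r-1)\delta .
\]
There are $n_r$ such agents, and different agents yield different pairs of bundles. Hence $n_{r-1}\ge2n_r$, and so $n_r=0$ for $r>\log_2n$. All prices are thus at most $b=\delta(\lfloor\log_2n\rfloor+1)$, and the vector $q_i=b-\pi(\mu(i))$ is envy-eliminating.
\end{proof}

\begin{algorithm}[ht]
\caption{Parallel Allocation with Small Subsidies}\label{alg:main}
\begin{algorithmic}[1]
\Require Values $v_i(g)\in\{0,1/V,\dots,1\}$ and $\eps\in(0,1)$
\Ensure An allocation $X$ and an envy-eliminating vector $q\in[0,1+\eps]^n$
\State $h\gets\lceil392\ell^2/\eps\rceil$; define $S$ and $L$ by~\eqref{eq:params} with $2n$ in place of $n$
\State $R\gets\goods$, and $X_i\gets\emptyset$ for all $i$
\While{$|R|\ge4nL$}
  \State Apply Lemma~\ref{lem:pass} to $R$ with two copies of each agent, obtaining $2n$ bundles
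  \State Compute a maximum-weight assignment $\mu$ of $n$ of these bundles to the agents
  \State For all $i$ in parallel, move the goods of $\mu(i)$ from $R$ to $X_i$
\EndWhile
\State Allocate $R$ by the procedure of Fact~\ref{fact:dollar}, and add the result to $X$
\State \textbf{return} $X$ and its least envy-eliminating vector $q$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loop}
The while loop of Algorithm~\ref{alg:main} has at most $56\ell$ iterations. When it ends, the bundles of $X$ have equal size and $X$ is $\eps$-envy-freeable.
\end{lemma}

\begin{proof}
In each iteration, the $2n$ bundles have equal size and contain at least $|R|/28$ goods. Half of the bundles are handed out, so $R$ loses at least a $1/56$ fraction of its goods. There are thus at most $1+56\ln m\le56\ell$ iterations. By Lemma~\ref{lem:two} with $\delta=7/h$, each iteration adds a $(7\ell/h)$-envy-freeable partial allocation. These bounds add up to at most $392\ell^2/h\le\eps$.
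\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is the union of the partial allocation of Lemma~\ref{lem:loop} and a balanced, $1$-envy-freeable allocation of the remaining goods. It is therefore complete, balanced, and $(1+\eps)$-envy-freeable. The least envy-eliminating vector has a zero coordinate, which gives the bound on the total.

The loop takes $O(\ell(\ell^4+hS))$ stages. Fewer than $4nL$ goods remain after it, so the procedure of Fact~\ref{fact:dollar} needs at most $4L$ matchings. In total there are $O(\eps^{-4}\log^{11}(2nm/\eps))$ stages. All graphs have size $\poly(n,m,1/\eps)$. After values are multiplied by $V$, all weights are integers bounded by $\poly(n,m,V,1/\eps)$.
\end{proof}

When the values are coarse, the error $\eps$ disappears.

\begin{corollary}\label{cor:exact}
For additive agents with values in $\{0,1/V,\dots,1\}$, a complete allocation that is $1$-envy-freeable, EF1, and balanced can be computed in time $\poly(\log(nm),V)$ on $\poly(n,m,V)$ processors. This is an \NC{} algorithm when $V$ is polylogarithmic in $nm$.
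\end{corollary}

\begin{proof}
Take $\eps=1/(2V)$. By Lemma~\ref{lem:loop}, every envy is at most $\eps$ when the loop ends. Envies are multiples of $1/V$, so none is positive. The final allocation then inherits all three properties from Fact~\ref{fact:dollar}.
\end{proof}

Because the output is balanced, the algorithm also applies to chores.

\begin{corollary}
For additive agents with values in $\{-1,\dots,-1/V,0\}$, a complete $(1+\eps)$-envy-freeable allocation can be computed within the time and processor bounds of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Add fewer than $n$ items of value zero so that $n$ divides the number of items. Raise every value by $1$ and apply Theorem~\ref{thm:main}. All bundles have the same size, so lowering the values again and deleting the added items changes no envy.
\end{proof}

\section{Large values are as hard as the assignment problem}\label{sec:hard}

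In this section, we let $V$ be written in binary. \textsc{Assignment} is the problem of finding a maximum-weight perfect matching in a complete bipartite graph with nonnegative integer weights written in binary. For a fixed rational $b\ge1$, $b$-\textsc{Subsidy} is the problem of finding a complete allocation and an envy-eliminating vector in $[0,b]^n$ for additive agents with values in $[0,1]$. We show that one call to \textsc{Assignment} can replace the $\lceil m/n\rceil$ successive calls of~\cite{BDNSV} when $b>1$, and that this call cannot be avoided when $b<2$.

\begin{theorem}\label{thm:hard}
For every fixed rational $b\in(1,2)$, each of $b$-\textsc{Subsidy} and \textsc{Assignment} reduces to the other in \NC{} with one oracle call. For every fixed rational $b\in[1,2)$, $b$-\textsc{Subsidy} with values written in binary is \CC-hard.
\end{theorem}

\begin{proof}
We first reduce $b$-\textsc{Subsidy} to \textsc{Assignment}. Let $\eps=(b-1)/2$, and round all values down to multiples of $1/\lceil nm/\eps\rceil$. The rounded values are polynomially bounded, so Theorem~\ref{thm:main} gives, in \NC, an allocation $X$ and a vector $q\in[0,1+\eps]^n$ that eliminates envy for them. Rounding lowers the value of a bundle by at most $\eps/n$. The true values therefore satisfy
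\[
v_i(X_i)+q_i\ge\max_j\big(v_i(X_j)+q_j\big)-\eps/n .
\]
Call the oracle to find a permutation $\sigma$ that maximizes $\sum_iv_i(X_{\sigma(i)})$, and give $X_{\sigma(i)}$ to agent $i$. By Fact~\ref{fact:hs}, this allocation is envy-freeable. Define
\[
r_i=\max_j\big(v_i(X_j)+q_j\big)-\big(v_i(X_{\sigma(i)})+q_{\sigma(i)}\big)\ge0 .
\]
Since $\sigma$ is at least as good as the identity, $\sum_ir_i\le\eps$. In the new envy graph, the edge from $i$ to $j$ has weight at most $q_{\sigma(i)}-q_{\sigma(j)}+r_i$. Every simple path thus has weight at most $(1+\eps)+\eps=b$. By Fact~\ref{fact:hs}, the least envy-eliminating vector lies in $[0,b]^n$.

For the converse, let $b\in[1,2)$, and consider an $n\times n$ instance of \textsc{Assignment} with weights $a_{ig}\in\{0,\dots,W\}$, where $W\ge1$. Let $\beta=(2-b)/3$, and create $n$ agents and $n$ goods with $v_i(g)=1-\beta+\beta a_{ig}/W$. Suppose some agent receives nothing. Then another agent receives at least two goods, so the first needs a subsidy of at least $2-2\beta>b$. Every solution therefore gives each agent exactly one good. By Fact~\ref{fact:hs}, it is a maximum-weight perfect matching.

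It remains to recall why \textsc{Assignment} is \CC-hard. Take a bipartite graph whose two sides are each numbered $1,\dots,n$. Its lexicographically first maximal matching is obtained by matching the left vertices in order, each to its first free neighbor if it has one. Deciding whether this matching contains a given edge is \CC-complete~\cite{MS,CFL}. Give edge $(i,j)$ the weight $(n+1-j)(n+1)^{n-i}$, and give non-edges the weight zero. In base $n+1$, the weight of a perfect matching has one digit for each left vertex, with vertex $1$ the most significant. Hence the edges of positive weight in an optimal solution form exactly the lexicographically first maximal matching.
\end{proof}

The second reduction has $V=O(W)$. So any \NC{} algorithm with the guarantee of Theorem~\ref{thm:main} yields an \NC{} algorithm for bipartite matching with polynomially bounded weights, the primitive on which ours is built.

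\section{Conclusion}

For additive agents with polynomially bounded values, envy can be eliminated in \NC{} with $1+o(1)$ dollars per agent. For polylogarithmically bounded values, one dollar is enough. For values written in binary, any fixed bound strictly between one and two dollars is exactly as hard to parallelize as the assignment problem. Several questions remain. Can the exact one-dollar bound be met in \NC{} for all polynomially bounded values? This would follow if both the running time and the number of unallocated goods in Theorem~\ref{thm:envy} depended only polylogarithmically on $1/\eps$. We have not optimized the number of stages; how few successive matchings suffice? Finally, are small subsidies achievable in parallel for valuations that are not additive?

\end{document}
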